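\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\operatorname{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\allowdisplaybreaks

\begin{document}

\title{The smoothed periodogram and the local Whittle estimator at all
bandwidths: a strong approximation for nonlinear time series with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Bernoulli shifts with finite variance, and for long memory series driven
by them, we approximate the partial sums of the periodogram near frequency
zero by partial sums of independent exponential variables. The approximation
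holds simultaneously for all bandwidths up to the optimal order. Heavy tails
enter only through a random level common to all ordinates. It follows that
the local Whittle estimator is asymptotically normal, with its usual variance,
without a fourth moment. As functions of the bandwidth, this estimator and the
smoothed periodogram obey a law of the iterated logarithm and, under a
marginally stronger moment condition, a Darling--Erd\H{o}s theorem. We apply
these results to a test of a change in mean against long-range dependence.
The test is valid for every size of the change, and it can be calibrated so
that the bandwidth may be chosen after seeing the data.
\end{abstract}

\section{Introduction}\label{s:int}

Much of the recent asymptotic theory for dependent data is developed for
Bernoulli shifts
\begin{equation}\label{e:shift}
u_t=g(\eps_t,\eps_{t-1},\ldots),\qquad t\in\mathbb Z,
\end{equation}
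where the $\eps_t$ are independent and identically distributed (iid).
Dependence is then measured by the effect of resampling some of the $\eps_t$,
see Wu \cite{wu} and H\"ormann and Kokoszka \cite{hk}. Two basic statistics
describe the low frequency behavior of such a series, or of a long memory
series driven by it. One is the smoothed periodogram
\begin{equation}\label{e:Q}
Q_n(m)=\frac1m\sum_{j=1}^m I_n(\omega_j),
\end{equation}
which estimates the long-run variance divided by $2\pi$. The other is the
local Whittle estimator $\widehat H_m$ of the Hurst exponent $H$. Both use the
first $m$ Fourier frequencies.

Robinson \cite{rob} proved that $2\sqrt m(\widehat H_m-H)$ is asymptotically
standard normal for linear processes. Robinson and Henry \cite{rh} allowed
conditionally heteroskedastic innovations, and Shao and Wu \cite{sw} treated
fractionally integrated Bernoulli shifts. Giraitis and Koul \cite{gk} studied
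general weighted sums of the periodogram of a linear process. Our starting
point is the work of Characiejus, Kokoszka and Meng \cite{ckm}. They obtained
the asymptotic normality of $Q_n(m)$ and $\widehat H_m$ for weakly dependent
Bernoulli shifts, with $m$ almost as large as $n^{4/5}$. They used it to extend
the test of Baek and Pipiras \cite{bp}, of a change in mean against long
memory, to nonlinear series.

These results have two limitations in common. They require at least four
moments, although the nonlinear models of main interest describe financial
returns, for which the fourth moment is in doubt. They also concern one
deterministic sequence of bandwidths. In practice $\widehat H_m$ is plotted
against $m$, and a conclusion is drawn after many values have been inspected.
The test in \cite{ckm}, for example, is run at four bandwidths. A central
limit theorem does not say how far such a plot can stray by chance.

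In this paper we remove both limitations with one theorem. Assuming only a
finite variance, and measuring dependence only in $L^2$, we construct iid
standard exponential variables $E_j$ and a random level $A_n$ such that
\begin{equation}\label{e:informal}
\sum_{j=1}^m\omega_j^{2H-1}I_n(\omega_j)
= mA_n+f(0)\sum_{j=1}^m(E_j-1)+\text{remainder}
\end{equation}
for all bandwidths at once. Here $f$ is the spectral density of $\{u_t\}$.
The remainder is as small as in the invariance principles of Donsker and of
Strassen \cite{str} for sums of iid variables with finite variance, although
the periodogram is quadratic in the data and may have infinite variance.
The level $A_n$ converges to $f(0)$, possibly very slowly. To first order it
cancels from the local Whittle estimator. We deduce that
$2\sqrt m(\widehat H_m-H)$ is asymptotically standard normal, and that
\[
\frac{\max_{m\le M}2\sqrt m\,|\widehat H_m-H|}{\sqrt{2\log\log M}}
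\xrightarrow{P}1 .
\]
An iterated logarithm in the moment condition gives the Gumbel limit of this
maximum, and so confidence bands over all bandwidths. As far as we know, these
conclusions are new even for linear processes with iid innovations.

Several earlier results are related to ours. For linear processes, fourth
moments are known to be unnecessary for some scale-free statistics, such as
sample autocorrelations \cite{aw} and the self-normalized integrated
periodogram \cite{km}. Qu \cite{qu} proved a functional limit theorem for the
local Whittle score, for linear processes and bandwidths of one order of
magnitude. Liu and Wu \cite{lw} found the maximal deviation of a lag window
estimator over frequencies, at one bandwidth. Cuny, Merlev\`ede and Peligrad
\cite{cmp} proved a law of the iterated logarithm in $n$ at a fixed frequency.
The idea of paying for a search over bandwidths with an extreme value limit
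was developed by Armstrong and Koles\'ar \cite{ak} for kernel estimators based
on independent data.

Like Liu and Wu \cite{lw}, we approximate $\{u_t\}$ by finitely dependent
series. We then separate the products $u_su_t$ with $s$ close to $t$ from the
others. The former may have infinite variance, but they affect all low
frequencies almost equally, and they produce $A_n$. The latter reduce to a
quadratic form in independent block sums with no diagonal terms. We couple the
block sums with Gaussian variables by the quantile transform, as in classical
proofs of invariance principles. The main new tool is a maximal inequality
over bandwidths for such forms which involves only second moments.

Section~\ref{s:pre} sets out the notation and the assumptions. The main
theorems are in Section~\ref{s:est}, and Section~\ref{s:cpa} applies them to
the change point test. Section~\ref{s:ex} discusses two examples.
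Section~\ref{s:p} contains the proofs, including that of the maximal
inequality.

\section{Preliminaries}\label{s:pre}

\subsection{The periodogram and the local Whittle estimator}

The periodogram of $X_1,\ldots,X_n$ is
\[
I_n(\omega)=\frac1{2\pi n}\Bigl|\sum_{t=1}^nX_te^{-\ii t\omega}\Bigr|^2,
\]
and $\omega_j=2\pi j/n$. For $m\ge2$, the local Whittle estimator
$\widehat H_m$ minimizes
\begin{equation}\label{e:LW}
h\mapsto\log\Bigl(\frac1m\sum_{j=1}^m\omega_j^{2h-1}I_n(\omega_j)\Bigr)
-\frac{2h-1}m\sum_{j=1}^m\log\omega_j
\end{equation}
over a compact subinterval of $(0,1)$. We assume throughout that the true
exponent $H$ is an interior point of that interval. We put
$\nu_{j,m}=\log j-m^{-1}\sum_{i=1}^m\log i$.

\subsection{Weak dependence and long memory}

Let $u_0^{(k)}$ be obtained from $u_0$ by replacing
$\eps_{-k},\eps_{-k-1},\ldots$ with independent copies. Write $\|\cdot\|_2$
for the $L^2$ norm.

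\begin{assumption}\label{a:u}
The series $\{u_t\}$ has the form \eqref{e:shift}, $\E u_0=0$,
$\E u_0^2<\infty$, and
\[
\|u_0-u_0^{(k)}\|_2=O(k^{-\eta})\qquad\text{for some }\eta>1/2 .
\]
Its spectral density $f$ satisfies $f(0)>0$.
\end{assumption}

Lemma~\ref{l:dep} shows that $f$ exists and is continuous. The corresponding
condition in \cite{ckm} uses the $L^4$ norm and $\eta>3$.

\begin{assumption}\label{a:X}
The observations are $X_t=\sum_{k\in\mathbb Z}\psi_ku_{t-k}$, with real
$\psi_k$ and $\sum_k\psi_k^2<\infty$. The function
$\Psi(\lambda)=\sum_k\psi_ke^{-\ii k\lambda}$ is differentiable on an interval
$(0,\lambda_0)$. For some $H\in(0,1)$ and $\beta\in(0,2]$, as
$\lambda\downarrow0$,
\[
|\Psi(\lambda)|^2=\lambda^{1-2H}\bigl(1+O(\lambda^\beta)\bigr),\qquad
\Psi'(\lambda)=O\bigl(|\Psi(\lambda)|/\lambda\bigr).
\]
\end{assumption}

These conditions on the filter are those of Robinson \cite{rob}. They hold
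with $\beta=2$ for fractional integration. The weakly dependent case $X_t=u_t$
corresponds to $H=1/2$ and $\beta=2$.

\begin{assumption}\label{a:M}
The largest bandwidth $M=M_n$ satisfies $M\to\infty$ and $M=O(n^p)$, where
\[
p\le\frac{2\beta}{2\beta+1}\qquad\text{and}\qquad p<1-\frac1{2\eta}.
\]
\end{assumption}

The order $n^{2\beta/(2\beta+1)}$ balances bias and standard deviation. It is
admissible whenever $\eta>\beta+1/2$. In particular, $M$ may be of order
$n^{4/5}$ if $X_t=u_t$ and $\eta>5/2$.

\begin{remark}
The threshold $1-1/(2\eta)$ is also the point at which the bias takes over.
Let $X_t=u_t=\sum_{k\ge0}(k+1)^{-\eta-1/2}\eps_{t-k}$ with standard normal
$\eps_t$. Assumption~\ref{a:u} holds, and the autocovariances satisfy
$\gamma(h)\ge(|h|+1)^{-\eta-1/2}$. In $2\pi\E Q_n(m)$ each $\gamma(h)$ has
weight at most $1$, and weight at most $1/2$ if $n/m\le h\le2n/m$. Hence
$f(0)-\E Q_n(m)$ is at least of order $(m/n)^{\eta-1/2}$. This dominates
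$m^{-1/2}$ when $m=n^p$ with $p>1-1/(2\eta)$.
\end{remark}

\section{Estimation at all bandwidths}\label{s:est}

We say that $R_n(m)=O_P(b_n(m))$ \emph{uniformly} if
$\max_{m\le M}|R_n(m)|/b_n(m)=O_P(1)$. For statistics that involve
$\widehat H_m$, maxima start at $m=2$. Put
\[
\Lambda(x)=\log(e+|\log x|),\qquad
\varphi(x)=\E\bigl[u_0^2\mathbf 1\{|u_0|>x\}\bigr],\qquad
\kappa=\frac{2\eta-1}{4\eta}.
\]
Given $c>0$ and a deterministic sequence $m_0=m_0(n)\ge1$, define
\begin{equation}\label{e:r}
\rho_n=n^{-c}+\varphi(n^c)^\kappa,\qquad
r_n(m)=\rho_n\sqrt{\Lambda(m/m_0)}+m^{-c}+\sqrt m\,(m/n)^\beta .
\end{equation}
A finite variance implies $\rho_n\to0$. If $u_0$ has a moment of order greater
than two, $\rho_n$ decays like a power of $n$. The last term of $r_n(m)$ is the
usual bias. The sequence $m_0$ specifies the bandwidths near which the bound
is sharpest.

Our main result is the following.

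\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:u}--\ref{a:M} hold. There is a constant $c>0$,
depending only on $\eta$ and $p$, with the following property. For each $n$,
on an extension of the probability space, there are a random variable $A_n$
and iid standard exponential variables $E_j=E_{n,j}$, $j\ge1$, such that
$A_n=f(0)+O_P(\rho_n)$ and, for every sequence $m_0$,
\begin{equation}\label{e:main}
\frac1{\sqrt m}\sum_{j=1}^m\bigl\{\omega_j^{2H-1}I_n(\omega_j)-A_n\bigr\}
=\frac{f(0)}{\sqrt m}\sum_{j=1}^m(E_j-1)+O_P(r_n(m))
\end{equation}
uniformly.
\end{theorem}

The choice $m_0=1$ gives an approximation of Strassen's type, and $m_0=M$ one
of Donsker's type. We show in Section~\ref{s:ex} that $A_n$ cannot in general
be replaced by $f(0)$. This does not affect the estimation of $H$.

\begin{theorem}\label{t:LW}
Suppose Assumptions \ref{a:u}--\ref{a:M} hold. On an extension of the
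probability space there are standard Wiener processes $W_n$ such that, for
every sequence $m_0$,
\begin{equation}\label{e:LWapprox}
2\sqrt m\,(\widehat H_m-H)=\frac{W_n(m)}{\sqrt m}+O_P(r_n(m))
\end{equation}
uniformly. In particular, let $m_0\to\infty$, $m_0\le M/2$ and
$m_0=o(n^{2\beta/(2\beta+1)})$. Then
\begin{equation}\label{e:clt}
2\sqrt{\hat m}\,(\widehat H_{\hat m}-H)\xrightarrow{d}\mathcal N(0,1)
\end{equation}
for every, possibly random, bandwidth $\hat m$ with
$\hat m/m_0\xrightarrow{P}1$.
\end{theorem}

We turn to the largest deviation over all bandwidths. Let
\[
a_M=\sqrt{2\log\log M},\qquad
b_M=2\log\log M+\tfrac12\log\log\log M-\tfrac12\log\pi .
\]

\begin{theorem}\label{t:DE}
Suppose Assumptions \ref{a:u}--\ref{a:M} hold. Let $T_m$ be either of the
following statistics:
\begin{enumerate}
\item[(a)] $T_m=2\sqrt m\,(\widehat H_m-H)$;
\item[(b)] $T_m=\sqrt m\,\{Q_n(m)/G_n-1\}$, where $X_t=u_t$ and
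$G_n=Q_n(M)+O_P(M^{-1/2})$.
\end{enumerate}
Then
\begin{equation}\label{e:lil}
a_M^{-1}\max_{m\le M}|T_m|\xrightarrow{P}1 .
\end{equation}
If, in addition,
\begin{equation}\label{e:mom}
\E\bigl[u_0^2\,\Lambda(1+|u_0|)^{1/\kappa}\bigr]<\infty,
\end{equation}
then, for every real $x$,
\begin{align}
P\Bigl(a_M\max_{m\le M}|T_m|-b_M\le x\Bigr)&\to\exp(-e^{-x}),\label{e:de2}\\
P\Bigl(a_M\max_{m\le M}T_m-b_M\le x\Bigr)&\to\exp(-e^{-x}/2).\label{e:de1}
\end{align}
\end{theorem}

In (b) one can always take $G_n=Q_n(M)$. One can take $G_n=f(0)$ as soon as
$\sqrt M\{Q_n(M)-f(0)\}$ is tight. By Theorem~1 of \cite{ckm}, this is the case
if $\E u_0^4<\infty$, $\|u_0-u_0^{(k)}\|_4=O(k^{-\eta})$ with $\eta>3$, and
$M=o(n^{4/5})$. Under those assumptions, \eqref{e:de2} gives confidence
intervals for the long-run variance which hold for all $m\le M$ at once.

Condition \eqref{e:mom} strengthens finite variance by a power of
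$\log\log|u_0|$. A condition of this kind is needed in the Darling--Erd\H{o}s
theorem even for sums of iid variables, see Einmahl \cite{ein}. We do not claim
that the power $1/\kappa$ is the best possible.

The law of the iterated logarithm leads to a bandwidth rule which uses neither
$\beta$ nor $\eta$. It is Lepski's method \cite{lep}, in the form given by
Goldenshluger and Nemirovski \cite{gn}. Let $\mathcal I_m$ be the closed
interval with center $\widehat H_m$ and half-length $(\log\log n/m)^{1/2}$. Let
$\tilde m$ be the largest $m\le n/2$ for which
$\mathcal I_2\cap\cdots\cap\mathcal I_m$ is not empty.

\begin{corollary}\label{c:adapt}
Suppose Assumptions \ref{a:u} and \ref{a:X} hold with $\eta>\beta+1/2$. Then
\[
\widehat H_{\tilde m}-H=O_P\bigl(n^{-\beta/(2\beta+1)}\sqrt{\log\log n}\,\bigr).
\]
\end{corollary}

The adaptive estimators of Giraitis, Robinson and Samarov \cite{grs}, for
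Gaussian series, and of Andrews and Sun \cite{as}, for linear series, lose a
power of $\log n$. Their bounds are uniform over classes of spectra, whereas
Corollary~\ref{c:adapt} concerns a fixed process.

\section{Application to change point analysis}\label{s:cpa}

A change in mean can be mistaken for long memory. Following Berkes, Horv\'ath,
Kokoszka and Shao \cite{bhks}, we take as the null hypothesis the model
\begin{equation}\label{e:CM}
X_t=\mu+\Delta\mathbf 1\{t>n^\star\}+u_t,\qquad 1\le t\le n,
\end{equation}
where $n^\star=\lfloor n\theta\rfloor$, $\theta\in(0,1)$, and $\Delta$ may
depend on $n$. Let $\hat n$ be the smallest maximizer over $1\le k\le n$ of
$|\mathcal C(k)|$, where
\[
\mathcal C(k)=\sum_{t=1}^kX_t-\frac kn\sum_{t=1}^nX_t .
\]
The residuals $R_t$ are obtained by centering the two segments
$X_1,\ldots,X_{\hat n}$ and $X_{\hat n+1},\ldots,X_n$ at their own sample
means. Let $\widehat H_m^{(R)}$ be the local Whittle estimator computed from
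the $R_t$. The statistic of Baek and Pipiras \cite{bp} is
\[
T_m^{(R)}=2\sqrt m\,\bigl(\widehat H_m^{(R)}-1/2\bigr).
\]

\begin{theorem}\label{t:cp}
(i) Suppose \eqref{e:CM} holds with an arbitrary real sequence
$\Delta=\Delta_n$. Suppose Assumption~\ref{a:u} holds, and
Assumption~\ref{a:M} holds with $\beta=2$. Then all conclusions of
Theorems~\ref{t:LW} and \ref{t:DE}(a) hold for $\widehat H^{(R)}_m$, with
$H=1/2$ and $\beta=2$.

(ii) Suppose instead that Assumptions \ref{a:u}--\ref{a:M} hold with $H>1/2$.
Then $\widehat H_m^{(R)}-H=O_P(m^{-1/4})$ uniformly. Hence
$T_m^{(R)}\xrightarrow{P}\infty$ if $m\to\infty$ and $m\le M$.
\end{theorem}

In addition to four moments, Theorem~4 of \cite{ckm} assumes that
$m(\log m)^2/(n\Delta^2)\to0$. That condition ties the bandwidth to the unknown
size of the change. Part (i) dispenses with it and includes $\Delta=0$.

By \eqref{e:de1}, a user who searches over $m\le M$ and keeps the normal
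critical value rejects a true null hypothesis with probability tending to one.
The correction is to reject when
\[
T_m^{(R)}>\frac{b_M-\log\{-2\log(1-\alpha)\}}{a_M}
\qquad\text{for some }m\le M .
\]
Under \eqref{e:mom}, this test has asymptotic size exactly $\alpha$, and it is
consistent.

\section{Two examples}\label{s:ex}

Consider first the GARCH$(1,1)$ model $u_t=\sigma_t\eps_t$,
$\sigma_t^2=\alpha_0+\alpha_1u_{t-1}^2+\beta_1\sigma_{t-1}^2$. Here
$\E\eps_0=0$, $\E\eps_0^2=1$, $\alpha_0>0$, $\alpha_1,\beta_1\ge0$ and
$\alpha_1+\beta_1<1$. If $\sigma_0'$ is the volatility of $u_0^{(k)}$, then
\[
\|u_0-u_0^{(k)}\|_2^2=\E(\sigma_0-\sigma_0')^2\le\E|\sigma_0^2-\sigma_0'^2|
\le2(\alpha_1+\beta_1)^{k-1}\E\sigma_0^2 .
\]
Assumption~\ref{a:u} thus holds with every $\eta$ in the whole region of
second order stationarity. The fourth moment condition
$\E(\beta_1+\alpha_1\eps_0^2)^2<1$ used in \cite{ckm} is not needed.

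The second example explains the level $A_n$. Let the $X_t=u_t$ be iid and
symmetric, with $P(|u_0|>x)\sim x^{-3}$. Then
$2\pi Q_n(m)-n^{-1}\sum_tu_t^2$ has mean zero and variance $O(1/m)$, while
$n^{1/3}(n^{-1}\sum_tu_t^2-\E u_0^2)$ has a nondegenerate stable limit. Hence
$\sqrt m\{Q_n(m)-f(0)\}$ is not tight for $m=\lfloor n^{3/4}\rfloor$. At the
same bandwidth, $2\sqrt m(\widehat H_m-1/2)$ is asymptotically standard normal
by Theorem~\ref{t:LW}.

\section{Proofs of the results of Sections \ref{s:est} and \ref{s:cpa}}\label{s:p}

Constants $C$ may change from line to line, and the exponent $c>0$ may be
decreased finitely many times. The letter $J$ denotes an interval of integers,
and $|J|$ is its cardinality. The Frobenius norm is $\|\cdot\|_{\HS}$.

We use three standard bounds. First, if $\{z_t\}$ is centered and has spectral
density $f_z$, then
\begin{equation}\label{e:lin}
\Bigl\|\sum_tc_tz_t\Bigr\|_2^2\le2\pi\sup f_z\sum_t|c_t|^2 .
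\end{equation}
Second, suppose $\E|\sum_{j\in J}D_j|^2\le K|J|^\alpha$ for all $J$. By the
inequalities of M\'oricz \cite{mor},
\begin{equation}\label{e:RM}
\E\max_{m\le k}\Bigl|\sum_{j\le m}D_j\Bigr|^2\le
\begin{cases}
CKk\log^2(2k),&\alpha=1,\\
C_\alpha Kk^\alpha,&\alpha>1.
\end{cases}
\end{equation}
Third, for arbitrary random variables $D_j$,
\begin{equation}\label{e:crude}
\E\max_{m\le M}\frac1{\sqrt m}\sum_{j\le m}|D_j|
\le\sum_{j\le M}\frac{\E|D_j|}{\sqrt j}\le2\sqrt M\max_{j\le M}\E|D_j| .
\end{equation}

\subsection{Auxiliary lemmas}

Let $u_t^{[\ell]}=\E[u_t\mid\eps_t,\ldots,\eps_{t-\ell+1}]$. Denote by $I^u$
and $I^{[\ell]}$ the periodograms of $\{u_t\}$ and $\{u_t^{[\ell]}\}$. Let
$\mathcal F_t=\sigma(\eps_s,s\le t)$ and
$\mathcal P_t=\E[\,\cdot\mid\mathcal F_t]-\E[\,\cdot\mid\mathcal F_{t-1}]$.

\begin{lemma}\label{l:dep}
Suppose Assumption~\ref{a:u} holds.

(a) We have $\sum_{t\ge0}\|\mathcal P_0u_t\|_2<\infty$. The spectral densities
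of $\{u_t\}$ and $\{u_t^{[\ell]}\}$ are continuous and bounded by $C$. That of
$\{u_t-u_t^{[\ell]}\}$ is bounded by $C\ell^{1-2\eta}$. Moreover,
\begin{equation}\label{e:Il}
\sup_\omega\E|I^u(\omega)-I^{[\ell]}(\omega)|\le C\ell^{1/2-\eta}.
\end{equation}

(b) If $K$ is a real symmetric matrix with $K_{st}=0$ for $|s-t|<2\ell$, then
\[
\E\Bigl(\sum_{s,t}K_{st}u_s^{[\ell]}u_t^{[\ell]}\Bigr)^2\le C\|K\|_{\HS}^2 .
\]
\end{lemma}

\begin{proof}
(a) By Jensen's inequality, $\|u_0-u_0^{[k]}\|_2\le Ck^{-\eta}$. Since
$u_k^{[k]}$ is independent of $\mathcal F_0$,
\[
\sum_{t\ge k}\|\mathcal P_0u_t\|_2^2=\|\E[u_k\mid\mathcal F_0]\|_2^2\le Ck^{-2\eta}.
\]
The Cauchy--Schwarz inequality on dyadic ranges of $t$ gives
$\sum_{t\ge\ell}\|\mathcal P_0u_t\|_2\le C\ell^{1/2-\eta}$. Put
$z_t=u_t-u_t^{[\ell]}$. Then $\mathcal P_0z_t=\mathcal P_0u_t$ for $t\ge\ell$,
and $\sum_{t<\ell}\|\mathcal P_0z_t\|_2\le\sqrt\ell\,\|z_0\|_2$. Thus
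$\sum_t\|\mathcal P_0z_t\|_2\le C\ell^{1/2-\eta}$.

For any centered Bernoulli shift $\{z_t\}$, the sum of the absolute
autocovariances is at most $(\sum_t\|\mathcal P_0z_t\|_2)^2$. This gives the
claims about the spectral densities. Bound \eqref{e:Il} follows from
\eqref{e:lin} and the Cauchy--Schwarz inequality.

(b) Let $|s-t|\ge2\ell$ and $|s'-t'|\ge2\ell$. Join two of these four indices
if their distance is less than $\ell$. No index is joined to two others, and
different connected components give independent random variables. Therefore
\[
\E\bigl[u_s^{[\ell]}u_t^{[\ell]}u_{s'}^{[\ell]}u_{t'}^{[\ell]}\bigr]
=\Sigma_{ss'}\Sigma_{tt'}+\Sigma_{st'}\Sigma_{ts'},
\]
where $\Sigma$ is the covariance matrix of $\{u_t^{[\ell]}\}$. The second moment
in question equals $2\operatorname{tr}(K\Sigma K\Sigma)$. The operator norm of
$\Sigma$ is bounded by (a).
\end{proof}

Let $\mathcal W_2$ be the quadratic Wasserstein distance between distributions,
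and put $\tau=2\pi f(0)$. We use the following bound of Rio \cite{rio}. If the
$\zeta_i$ are iid with mean zero and variance $\sigma^2>0$, then
\begin{equation}\label{e:rio}
\mathcal W_2\Bigl(q^{-1/2}\sum_{i=1}^q\zeta_i,\ \mathcal N(0,\sigma^2)\Bigr)
\le C\,\frac{(\E\zeta_1^4)^{1/2}}{\sigma\sqrt q}.
\end{equation}

\begin{lemma}\label{l:W2}
Under Assumption~\ref{a:u}, for all large integers $L$,
\[
\mathcal W_2\Bigl(L^{-1/2}\sum_{t=1}^Lu_t,\ \mathcal N(0,\tau)\Bigr)
\le C\bigl\{L^{-c}+\varphi(L^{1/20})^\kappa\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $x=L^{1/20}$ and $k=\lceil\min\{x,\varphi(x)^{-1/(2\eta)}\}\rceil$. Let
$z_t$ be the centered version of
$\E[u_t\mathbf 1\{|u_t|\le x\}\mid\eps_t,\ldots,\eps_{t-k+1}]$. The series
$u_t^{[k]}-z_t$ is $(k-1)$-dependent with variance at most $\varphi(x)$. By
Lemma~\ref{l:dep}(a), the spectral density of $u_t-z_t$ is at most
$C\delta^2$, where
\[
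\delta=k^{1/2-\eta}+\sqrt{k\varphi(x)}\le C\{L^{-c}+\varphi(x)^\kappa\}.
\]
Replacing $u_t$ by $z_t$ thus changes the normalized sum by at most $C\delta$
in $L^2$. Also $\sup f_z\le C$ and $|f_z(0)-f(0)|\le C\delta$.

Let $q=\lfloor\sqrt L\rfloor$ and
$\zeta_i=q^{-1/2}\sum_{(i-1)q+k<t\le iq}z_t$ for $i\le q$. These variables are
iid. By \eqref{e:lin}, the $L^2$ distance between $L^{-1/2}\sum_{t\le L}z_t$
and $q^{-1/2}\sum_i\zeta_i$ is at most $C\sqrt{k/q}$. Next,
$\E\zeta_1^2=2\pi f_z(0)+O(k^2/q)=\tau+O(\delta+k^2/q)$. Splitting $\zeta_1$
into $k$ sums of independent terms, with $|z_t|\le2x$, gives
$\E\zeta_1^4\le Ck^2x^4$. The right side of \eqref{e:rio} is therefore
$O(L^{-1/10})$. The triangle inequality finishes the proof.
\end{proof}

The next lemma removes the filter. The usual proofs of such approximations
compute a variance and so need four moments. We use instead the fact that the
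error in the Fourier transform varies slowly with the frequency. Put
$w_j=(2\pi n)^{-1/2}\sum_{t=1}^nu_te^{-\ii t\omega_j}$. By \eqref{e:lin} and
the orthogonality of the Fourier vectors,
\begin{equation}\label{e:bessel}
\Bigl\|\sum_{j\le M}c_jw_j\Bigr\|_2^2\le C\sum_{j\le M}|c_j|^2 .
\end{equation}

\begin{lemma}\label{l:filter}
Under Assumptions \ref{a:u}--\ref{a:M}, uniformly,
\[
\sum_{j\le m}\Bigl\{\frac{I_n(\omega_j)}{|\Psi(\omega_j)|^2}-I^u(\omega_j)\Bigr\}
=O_P(m^{2/5}).
\]
\end{lemma}

\begin{proof}
Let $u_t=\int_{-\pi}^\pi e^{\ii t\lambda}\zeta(d\lambda)$ be the spectral
representation. Since $e^{\ii n\omega_j}=1$, we have
$I_n(\omega_j)/|\Psi(\omega_j)|^2=|w_j+d_j|^2$, where
\[
d_j=\frac1{\sqrt{2\pi n}}\int(e^{\ii n\lambda}-1)k(\omega_j,\lambda)\,\zeta(d\lambda),
\qquad
k(\omega,\lambda)=\frac{\Psi(\lambda)/\Psi(\omega)-1}{1-e^{-\ii(\lambda-\omega)}}.
\]
We claim that, for small $0<\omega<\omega'$,
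\begin{equation}\label{e:k}
\int|k(\omega,\lambda)|^2d\lambda\le\frac C\omega,\qquad
\int|k(\omega,\lambda)-k(\omega',\lambda)|^2d\lambda\le C\,\frac{\omega'-\omega}{\omega^2}.
\end{equation}
If $\omega'>5\omega/4$, the second bound follows from the first. So let
$\omega\le s\le\omega'\le5\omega/4$.

For $\lambda\in[\omega/2,2\omega]$, the bound on $\Psi'$ gives
$|k(s,\lambda)|\le C/\omega$ and
$|\partial_sk(s,\lambda)|\le C/(\omega|\lambda-s|)$. Hence
\[
|k(\omega,\lambda)-k(\omega',\lambda)|\le\frac C\omega
\min\Bigl\{1,\frac{\omega'-\omega}{|\lambda-\omega|}\Bigr\}.
\]
For all other $\lambda$ we have $|\lambda-s|\ge(|\lambda|+\omega)/4$, and so
\[
|k(s,\lambda)|+\omega|\partial_sk(s,\lambda)|
\le C\,\frac{1+\omega^{H-1/2}|\Psi(\lambda)|}{|\lambda|+\omega}.
\]
The square of the right side has integral at most $C/\omega$, because $0<H<1$
and $\Psi$ is square integrable. This proves \eqref{e:k}. As $f$ is bounded,
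we obtain
\[
\|d_j\|_2^2\le C/j,\qquad\|d_{j'}-d_j\|_2^2\le C(j'-j)/j^2,\qquad j<j'\le M .
\]

Let $D_i$ be the largest absolute partial sum of the terms
$|d_j|^2+2\operatorname{Re}d_j\bar w_j$ over the block $i^2\le j<(i+1)^2$,
$j\le M$. With all sums restricted to that block,
\[
D_i\le\sum_j|d_j|^2+2|d_{i^2}|\max_m\Bigl|\sum_{j\le m}w_j\Bigr|
+2\sum_j|d_j-d_{i^2}||w_j| .
\]
By \eqref{e:bessel} and \eqref{e:RM}, $\E D_i\le Ci^{-1/2}\log(2i)$. The sum in
the lemma is at most $m^{2/5}\sum_ii^{-4/5}D_i$ in absolute value, and the last
series has bounded expectation.
\end{proof}

The last lemma is deterministic. If $Z(j)=z_1+\cdots+z_j$, summation by parts
gives
\begin{equation}\label{e:abel}
\sum_{j\le m}\nu_{j,m}z_j=\nu_{m,m}Z(m)-\sum_{j<m}\log(1+1/j)Z(j).
\end{equation}
Clearly $\sum_j\nu_{j,m}=0$ and $|\nu_{j,m}|\le\log m$. Comparison with
integrals shows that $\nu_{m,m}=1+O(m^{-1}\log m)$ and
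$m^{-1}\sum_j\nu_{j,m}^2=1+O(m^{-1}\log^2m)$.

\begin{lemma}\label{l:convex}
Let $y_j\ge0$ and $|\sum_{i\le j}(y_i-1)|\le Kj^{2/3}$ for $j\le m$. Let
$\hat x$ minimize $F(x)=m^{-1}\sum_{j\le m}e^{x\nu_{j,m}}y_j$ over a fixed
compact interval with $0$ in its interior. Then
\[
|\hat x|\le C_Km^{-1/4},\qquad
\Bigl|\sqrt m\,\hat x+\frac1{\sqrt m}\sum_{j\le m}\nu_{j,m}(y_j-1)\Bigr|
\le C_Km^{-1/30}.
\]
\end{lemma}

\begin{proof}
It is enough to consider $m$ larger than a constant depending on $K$. By
\eqref{e:abel}, $F'(0)=m^{-1}\sum_j\nu_{j,m}(y_j-1)=O(m^{-1/3})$. The sequence
$\nu_{j,m}^2$ has total variation $O(\log^2m)$, so
$F''(0)=1+O(m^{-1/3}\log^2m)$. Since $y_j\ge0$, it follows that
$F''(x)=1+O(m^{-1/5})$ for $|x|\le m^{-1/4}$. Thus $F'$ vanishes at a point of
that range. By convexity this point is $\hat x$, and
$\hat x=-F'(0)\{1+O(m^{-1/5})\}$.
\end{proof}

\subsection{A maximal inequality for quadratic forms}

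\begin{theorem}\label{t:max}
Let $(x_i,y_i)$, $1\le i\le N$, be iid pairs of real random variables with zero
means and finite variances. Put
\[
T(m)=\frac1N\sum_{j=1}^m\sum_{i\ne k}\cos\Bigl(\frac{2\pi j(i-k)}N\Bigr)x_iy_k .
\]
There is a universal constant $C$ such that, for all $N$ and all $m_0\ge1$,
\[
\E\max_{1\le m\le N/2}\frac{|T(m)|}{\sqrt{m\Lambda(m/m_0)}}\le C\|x_1\|_2\|y_1\|_2 .
\]
\end{theorem}

\begin{proof}
We may assume that $\|x_1\|_2=\|y_1\|_2=1$. The left side is the expected norm
of a vector-valued sum over $i\ne k$. By the decoupling inequality
\cite[Theorem~3.1.1]{dg}, it is at most a universal multiple of the same
expression with $\{y_k\}$ replaced by an independent copy. Symmetrizing each
sequence in turn costs a factor of $4$. We may therefore assume that $\{x_i\}$
and $\{y_k\}$ are independent and symmetric. Let $\E_*$ and $P_*$ denote
conditioning on all the $|x_i|$ and $|y_k|$. Under $P_*$, the signs are
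independent and fair.

Indices are read modulo $N$, and $|i-k|$ is the cyclic distance. For an interval
$J$, let
\[
K_J(h)=\frac1N\sum_{j\in J}\cos\Bigl(\frac{2\pi jh}N\Bigr),\qquad
T_J=\sum_{i\ne k}K_J(i-k)x_iy_k .
\]
Summing a geometric series gives $|K_J(i-k)|\le\min\{|J|/N,\,1/|i-k|\}$.

\smallskip
\emph{Step 1: conditional variances.}
Put
\[
q(h)=\frac1N\sum_ix_i^2y_{i+h}^2,\qquad
\Gamma=\sup_{r\ge1}\frac1{2r}\sum_{h=1}^r\{q(h)+q(-h)\}.
\]
The sequence $\{q(h)\}_{h\in\mathbb Z}$ is strictly stationary with mean one.
The maximal ergodic inequality gives $P(\Gamma>s)\le2/s$, so
$\E\Gamma^{3/4}\le C$. For a nonincreasing $\phi\ge0$, summation by parts yields
\[
\sum_{i\ne k}\phi(|i-k|)x_i^2y_k^2\le2N\Gamma\sum_{h\ge1}\phi(h).
\]
Take $\phi(h)=\min\{a^2,h^{-2}\}$ with $a=|J|/N$ and with $a=1/D$, where
$D\ge1$. We obtain
\begin{equation}\label{e:condvar}
\sum_{i\ne k}K_J(i-k)^2x_i^2y_k^2\le C\Gamma|J|,\qquad
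\sum_{|i-k|>D}K_J(i-k)^2x_i^2y_k^2\le C\Gamma N/D .
\end{equation}

\emph{Step 2: distant pairs.}
Fix $\mu=2^l\le N$, and put $w=\mu^{1/8}$ and $D=Nw/\mu$. Write
$T=T^{\rm far}+T^{\rm near}$, where the first term contains the pairs with
$|i-k|>D$. For $0\le r\le l$, let $\mathcal J_r$ be the partition of $[1,\mu]$
into $2^r$ intervals of equal length. Each interval $[1,m]$ with $m\le\mu$ is a
disjoint union of at most one member of each $\mathcal J_r$.

The $L^4$ norm of a bilinear form in independent fair signs is at most three
times its $L^2$ norm (Bonami's inequality, see \cite[Section~3.2]{dg}). Hence,
by \eqref{e:condvar},
\begin{equation}\label{e:far}
\E_*\max_{m\le\mu}|T^{\rm far}(m)|
\le C\sum_r2^{r/4}\sqrt{\Gamma\mu\min\{2^{-r},w^{-1}\}}
\le C\sqrt{\Gamma\mu}\,\mu^{-1/32}.
\end{equation}
In the same way,
\begin{equation}\label{e:nearcrude}
\E_*\max_{m\le\mu}|T^{\rm near}(m)|\le C\sqrt{\Gamma\mu}.
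\end{equation}

\emph{Step 3: large values do not cluster.}
Let $\Omega_l$ be the event that, for every $k$,
\[
\sum_{i:\,|i-k|\le D}\min\Bigl\{1,\frac{x_i^2}{Dw}\Bigr\}\le16,
\]
and that the same holds for the $y_i$. There is a family of at most $C\mu$ arcs,
each with at most $CD$ points, such that every set $\{i:|i-k|\le D\}$ lies in
one of them. The sum over an arc has independent terms in $[0,1]$ and mean
$b\le C/w$. By Chernoff's bound it exceeds $16$ with probability at most
$(eb/16)^{16}\le C\mu^{-2}$. Thus $P(\Omega_l^c)\le C/\mu$. By
\eqref{e:nearcrude} and H\"older's inequality,
\begin{equation}\label{e:bad}
\E\Bigl[\mathbf 1_{\Omega_l^c}\max_{m\le\mu}|T^{\rm near}(m)|\Bigr]
\le C\sqrt\mu\,\mu^{-1/3}.
\end{equation}

\emph{Step 4: close pairs.}
We work on $\Omega_l$. Call a variable large if its square exceeds $Dw$, and
small otherwise. Split $T_J^{\rm near}$, $J\subset[1,\mu]$, into three parts.

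The first part has $x_i$ large. At most $16$ such indices $i$ are within
distance $D$ of any $k$. Given the signs of the $x_i$, this part is a linear
form in the signs of the $y_k$. By the Cauchy--Schwarz inequality and
\eqref{e:condvar}, the squares of its coefficients sum to at most $C\Gamma|J|$.
By Hoeffding's inequality, its absolute value exceeds $C\sqrt{\Gamma|J|t}$ with
$P_*$-probability at most $2e^{-t}$. The second part has $x_i$ small and $y_k$
large. It is treated in the same way, with the roles of the sequences exchanged.

In the third part both variables are small. It is a bilinear form in the signs,
and its matrix $B$ satisfies $\|B\|_{\HS}^2\le C\Gamma|J|$. For unit vectors
$v,v'$, with sums over the close pairs of small variables,
\[
|v^\top Bv'|\le\frac\mu N\Bigl(\sum_{i,k}v_i^2y_k^2\Bigr)^{1/2}
\Bigl(\sum_{i,k}x_i^2v_k'^2\Bigr)^{1/2}\le\frac\mu N\,16Dw=16\mu^{1/4}.
\]
The Hanson--Wright inequality \cite{rv} states that such a form exceeds
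$C(\|B\|_{\HS}\sqrt t+\|B\|_{\rm op}t)$ in absolute value with probability at
most $2e^{-t}$. Adding the three parts gives
\[
P_*\Bigl(|T_J^{\rm near}|>C\sqrt{\Gamma|J|t}+C\mu^{1/4}t\Bigr)\le6e^{-t}.
\]
Apply this bound to every $J\in\mathcal J_r$ with $t+r$ in place of $t$, and
note that $\sum_r2^re^{-r}<\infty$. Summing over $r\le l$, we find random
variables $V_l\ge0$ with $P_*(V_l>t)\le Ce^{-t}$ such that
\begin{equation}\label{e:near}
\mathbf 1_{\Omega_l}\max_{m\le\mu}|T^{\rm near}(m)|
\le C\sqrt{\Gamma\mu(1+V_l)}+C\mu^{1/3}(1+V_l).
\end{equation}

\emph{Step 5: combining the scales.}
For $\mu/2<m\le\mu$, the weight $m\Lambda(m/m_0)$ is comparable to
$\mu\Lambda(\mu/m_0)\ge\mu$. After division by $\sqrt\mu$, the expectations of
\eqref{e:far}, of \eqref{e:bad} and of the last term in \eqref{e:near} are
summable over $l$. For the remaining term, observe that for $s\ge2$,
\[
P_*\Bigl(\max_l\frac{V_l}{\Lambda(2^l/m_0)}>s\Bigr)
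\le C\sum_l\bigl(e+|l\log2-\log m_0|\bigr)^{-s}\le Ce^{-s}.
\]
Its contribution is therefore at most $C\E\sqrt\Gamma\le C$.
\end{proof}

\subsection{Proofs of the results of Section \ref{s:est}}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $p<1-1/(2\eta)$, we can choose
\[
\frac p{2\eta-1}<s<s'<1-p .
\]
Let $\ell$ be a power of two with $n^s\le\ell<2n^s$. Let
$N=\lceil n^{1-s'}\rceil$ and $L=n/N$. Then
\begin{equation}\label{e:small}
\sqrt M\,\ell^{1/2-\eta}+\frac\ell L+\frac{LM}n=O(n^{-c}).
\end{equation}
In particular $M<N/2$ for large $n$. Write $v_t=u_t^{[\ell]}$. We call an array
$D_j$ \emph{negligible} if $m^{-1/2}\sum_{j\le m}D_j=O_P(n^{-c})$ uniformly. By
\eqref{e:Il}, \eqref{e:crude} and \eqref{e:small}, the array
$I^u(\omega_j)-I^{[\ell]}(\omega_j)$ is negligible.

\smallskip
\emph{Step 1: short lags.}
Let $\chi$ be a smooth even function with values in $[0,1]$, equal to $1$ on
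$[-1,1]$ and to $0$ outside $[-2,2]$. Define
\[
\hat f(\omega)=\frac1{2\pi n}\sum_{t,t'=1}^n\chi\Bigl(\frac{t-t'}{2\ell}\Bigr)
\cos((t-t')\omega)\,v_tv_{t'},\qquad A_n=\hat f(0).
\]
We show that, for $r=2$ and $r=4$,
\begin{equation}\label{e:deriv}
\sup_\omega\E|\hat f^{(r)}(\omega)|
\le C\sum_{1\le2^k\le2\ell}2^{kr}\bigl\{2^{k(1/2-\eta)}+(2^k/n)^{1/2}\bigr\}.
\end{equation}
Put $\chi_1(x)=\chi(x)-\chi(2x)$, so that
\[
\chi(h/(2\ell))=\chi(h/2)+\sum_{4\le2^k\le2\ell}\chi_1(h/2^k).
\]
The first term involves a bounded number of lags and contributes $O(1)$. Up to
a constant factor, the $k$th term contributes
\[
\frac1n\sum_{t,t'}b(t-t')v_tv_{t'}
=\int_{-\pi}^\pi\hat b(\lambda)I^{[\ell]}(\lambda)\,d\lambda,
\]
where $b(h)=h^r\chi_1(h/2^k)\cos(h\omega)$ and
$\hat b(\lambda)=\sum_hb(h)e^{\ii h\lambda}$. Two summations by parts give
$\int|\hat b|\le C2^{kr}$ for $\omega=0$. The factor $\cos(h\omega)$ only
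averages two translates of that function, so the bound holds for every $\omega$.

By \eqref{e:Il}, replacing $\ell$ by $\ell'=2^{k-2}$ in the integral changes it
by at most $C2^{kr}2^{k(1/2-\eta)}$ in $L^1$. Since $b(h)=0$ for
$|h|\le2\ell'$, Lemma~\ref{l:dep}(b) bounds the $L^2$ norm of the new integral
by $C2^{kr}(2^k/n)^{1/2}$. This proves \eqref{e:deriv}.

Multiply the $k$th summand in \eqref{e:deriv} by $\sqrt M(M/n)^r$. The result is
\[
\sqrt M\,(2^kM/n)^r\,2^{k(1/2-\eta)}+(2^kM/n)^{r+1/2}.
\]
The second term is $O(n^{-c})$ by \eqref{e:small}. The first is monotone in $k$.
At $2^k=2\ell$ it is $O(n^{-c})$ by \eqref{e:small}. At $k=0$ it equals
$M^{r+1/2}n^{-r}$, which is $O(n^{-c})$ unless $r=2$ and $p=4/5$.

Now use Taylor's formula for the even function $\hat f$, with the remainder in
integral form, and \eqref{e:crude}. If $p<4/5$, the array $\hat f(\omega_j)-A_n$
is negligible. If $p=4/5$, the array
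$\hat f(\omega_j)-A_n-\hat f''(0)\omega_j^2/2$ is negligible. In that case
$\eta>5/2$ and $\ell=O(n^{1/5})$, so $\hat f''(0)=O_P(1)$ by \eqref{e:deriv}. In
both cases, uniformly,
\begin{equation}\label{e:level}
\frac1{\sqrt m}\sum_{j\le m}\{\hat f(\omega_j)-A_n\}
=O_P\bigl(n^{-c}+\sqrt m\,(m/n)^2\bigr).
\end{equation}

\emph{Step 2: long lags.}
Let $L'=\lfloor L\rfloor-2\ell$. For $i\le N$, define
\[
B_i=\{t:\lfloor iL\rfloor-L'<t\le\lfloor iL\rfloor\},\qquad
\xi_i=L^{-1/2}\sum_{t\in B_i}v_t .
\]
Different blocks are more than $2\ell$ apart, so the $\xi_i$ are iid. We claim
that
\begin{equation}\label{e:Dj}
D_j=2\pi\{I^{[\ell]}(\omega_j)-\hat f(\omega_j)\}
-\frac1N\sum_{i\ne k}\cos\Bigl(\frac{2\pi j(i-k)}N\Bigr)\xi_i\xi_k
\end{equation}
is negligible.

Define vectors in $\mathbb C^n$ by $e_j(t)=n^{-1/2}e^{-\ii t\omega_j}$ and by
$\tilde e_j(t)=n^{-1/2}e^{-2\pi\ii ji/N}$ for $t\in B_i$, with $\tilde e_j(t)=0$
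outside the blocks. Each of the families $\{e_j\}_{j\le M}$ and
$\{\tilde e_j\}_{j\le M}$ is orthogonal, with norms at most one. Since
$2\pi ji/N=iL\omega_j$,
\begin{equation}\label{e:vectors}
|e_j-\tilde e_j|^2\le C\{\ell/L+(LM/n)^2\}\le Cn^{-c}.
\end{equation}
Let $U$ and $\tilde U$ be the matrices with columns $e_j$ and $\tilde e_j$,
$j\in J$. Put $K=\operatorname{Re}UU^*$ and
$\tilde K=\operatorname{Re}\tilde U\tilde U^*$. Then
\[
\|K-\tilde K\|_{\HS}^2\le4\|U-\tilde U\|_{\HS}^2\le C|J|n^{-c}.
\]
The sum $\sum_{j\in J}D_j$ is a quadratic form in the $v_t$, with matrix
\[
\Bigl\{1-\chi\Bigl(\frac{t-t'}{2\ell}\Bigr)\Bigr\}K_{tt'}
-\tilde K_{tt'}\mathbf 1\{t,t'\text{ lie in different blocks}\}.
\]
This matrix vanishes for $|t-t'|<2\ell$. It differs from $K-\tilde K$ in at most
$CnL$ entries, each by at most $2|J|/n$. Its squared Frobenius norm is therefore
at most $C|J|(n^{-c}+LM/n)$. Lemma~\ref{l:dep}(b) gives
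\begin{equation}\label{e:DJ}
\E\Bigl(\sum_{j\in J}D_j\Bigr)^2\le C|J|n^{-c},\qquad J\subset[1,M].
\end{equation}
Applying \eqref{e:RM} on dyadic ranges of $m$ loses only a power of $\log n$.
This proves the claim.

\smallskip
\emph{Step 3: coupling.}
By Lemma~\ref{l:dep}(a) and \eqref{e:small}, $\xi_1$ is within $Cn^{-c}$ in
$L^2$ of $(L')^{-1/2}\sum_{t\in B_1}u_t$. Lemma~\ref{l:W2} therefore gives
$\mathcal W_2(\xi_1,\mathcal N(0,\tau))\le C\rho_n$. Apply the randomized
quantile transform to each $\xi_i$. We obtain standard normal variables $Z_i$
such that the pairs $(\xi_i,Z_i)$ are iid and $z_i=\xi_i-\sqrt\tau Z_i$
satisfies $\|z_i\|_2\le C\rho_n$. We have
\[
\xi_i\xi_k-\tau Z_iZ_k=z_i\xi_k+\sqrt\tau\,Z_iz_k .
\]
By Theorem~\ref{t:max}, replacing $\xi_i\xi_k$ by $\tau Z_iZ_k$ in \eqref{e:Dj}
changes the sum over $j\le m$ by $O_P(\rho_n\sqrt{m\Lambda(m/m_0)})$, uniformly.

The variables $E_j=N^{-1}|\sum_iZ_ie^{-2\pi\ii ji/N}|^2$, $1\le j<N/2$, are iid
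standard exponential. We extend them to an infinite iid sequence. Then, for
$j\le M$,
\[
\frac1N\sum_{i\ne k}\cos\Bigl(\frac{2\pi j(i-k)}N\Bigr)Z_iZ_k
=(E_j-1)-\Bigl(\frac1N\sum_iZ_i^2-1\Bigr).
\]
The last term is negligible, because $M/N=O(n^{-c})$. Together with
\eqref{e:level}, this shows that, uniformly,
\begin{multline}\label{e:mainu}
\frac1{\sqrt m}\sum_{j\le m}\{I^u(\omega_j)-A_n\}
=\frac{f(0)}{\sqrt m}\sum_{j\le m}(E_j-1)\\
+O_P\bigl(\rho_n\sqrt{\Lambda(m/m_0)}+\sqrt m\,(m/n)^2\bigr).
\end{multline}
Neither $A_n$ nor the $E_j$ depend on $m_0$.

To locate $A_n$, write
\[
D_1=\Bigl|\sum_te_1(t)v_t\Bigr|^2-\Bigl|\sum_t\tilde e_1(t)v_t\Bigr|^2
-2\pi\hat f(\omega_1)+\frac1N\sum_i\xi_i^2 .
\]
By \eqref{e:DJ}, \eqref{e:vectors}, \eqref{e:lin} and \eqref{e:level} with
$m=1$, we get $2\pi A_n=N^{-1}\sum_i\xi_i^2+O_P(n^{-c})$. Since
$\E|\xi_i^2-\tau Z_i^2|\le C\rho_n$, it follows that $A_n=f(0)+O_P(\rho_n)$.

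\smallskip
\emph{Step 4: the filter.}
Let $Y_j=I_n(\omega_j)/|\Psi(\omega_j)|^2$. By Lemma~\ref{l:filter},
\eqref{e:mainu} holds for the $Y_j$ with the additional error $O_P(m^{-1/10})$.
Taking $m_0=1$, we see that $\sum_{j\le m}Y_j=O_P(m)$ uniformly.
Assumption~\ref{a:X} now gives
\[
\sum_{j\le m}|\omega_j^{2H-1}I_n(\omega_j)-Y_j|
\le C(m/n)^\beta\sum_{j\le m}Y_j=O_P\bigl(m(m/n)^\beta\bigr)
\]
uniformly. This proves \eqref{e:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:LW}]
We may assume that $c\le1/30$. By the theorem of Koml\'os, Major and Tusn\'ady
\cite{kmt}, there is a Wiener process $B=B_n$ with
$\sum_{j\le m}(E_j-1)=B(m)+O_P(m^{1/3})$ uniformly. Scaling and the laws of the
iterated logarithm at zero and at infinity give, for any Wiener process,
\begin{equation}\label{e:Blil}
\sup_{t>0}\frac{|B(t)|}{\sqrt{t\Lambda(t/m_0)}}=O_P(1).
\end{equation}
We work on the event $A_n>0$, whose probability tends to one. Put
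$y_j=\omega_j^{2H-1}I_n(\omega_j)/A_n$. Since $f(0)/A_n=1+O_P(\rho_n)$,
Theorem~\ref{t:main} and \eqref{e:Blil} yield
\begin{equation}\label{e:S}
S(m):=\sum_{j\le m}(y_j-1)=B(m)+O_P(\sqrt m\,r_n(m))
\end{equation}
uniformly. By Assumption~\ref{a:M},
\begin{equation}\label{e:bias}
\sqrt m\,(m/n)^\beta\le C\sqrt{m/M},\qquad m\le M .
\end{equation}
Taking $m_0=1$ in \eqref{e:S}, we thus get $S(m)=O_P(m^{2/3})$ uniformly.

With $x=2(h-H)$, the function \eqref{e:LW} equals
$\log(m^{-1}\sum_je^{x\nu_{j,m}}y_j)$ plus a term free of $x$.
Lemma~\ref{l:convex} shows that, uniformly,
\begin{equation}\label{e:bah}
2\sqrt m\,(\widehat H_m-H)=-\frac1{\sqrt m}\sum_{j\le m}\nu_{j,m}(y_j-1)+O_P(m^{-1/30}).
\end{equation}
We insert \eqref{e:S} into \eqref{e:abel}. Since
$\Lambda(j/m_0)\le\Lambda(j/m)+\Lambda(m/m_0)$, we have
$\sum_{j<m}j^{-1/2}r_n(j)\le C\sqrt m\,r_n(m)$. Moreover,
\[
\sum_{j<m}\log(1+1/j)B(j)=\int_1^m\frac{B(\lfloor s\rfloor)}s\,ds
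=\int_0^m\frac{B(s)}s\,ds+O_P(m^{1/3})
\]
uniformly. Hence \eqref{e:LWapprox} holds with
\[
W_n(t)=\int_0^t\frac{B(s)}s\,ds-B(t)=-\int_0^t\{1+\log(s/t)\}\,dB(s).
\]
This classical transform of $B$ is again a Wiener process. Indeed, it is
Gaussian, and for $t\le t'$,
\[
\E W_n(t)W_n(t')=\int_0^t\{1+\log(s/t)\}\{1+\log(s/t')\}\,ds=t .
\]

Under the conditions for \eqref{e:clt}, $r_n(m)\to0$ uniformly over
$m_0/2\le m\le2m_0$. By scaling and continuity,
$W_n(\hat m)/\sqrt{\hat m}-W_n(m_0)/\sqrt{m_0}\xrightarrow{P}0$. This proves
\eqref{e:clt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:DE}]
We first show that in both cases there is a Wiener process $W$ such that,
uniformly,
\begin{equation}\label{e:T}
T_m=\frac{W(m)}{\sqrt m}+O_P\bigl(\rho_n\sqrt{\Lambda(m)}+m^{-c}+\sqrt{m/M}\,\bigr).
\end{equation}
In case (a), this follows from \eqref{e:LWapprox} with $m_0=1$ and
\eqref{e:bias}. In case (b), we have $Q_n(m)=A_n\{1+S(m)/m\}$. By \eqref{e:S}
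with $m_0=M$, $A_n/G_n=1+O_P(M^{-1/2})$. Hence
$T_m=S(m)/\sqrt m+O_P(\sqrt{m/M})$ uniformly, and \eqref{e:T} follows from
\eqref{e:S} with $m_0=1$.

The theorem of Darling and Erd\H{o}s \cite{de} states that \eqref{e:de2} and
\eqref{e:de1} hold with $W(m)/\sqrt m$ in place of $T_m$. So does
\eqref{e:lil}. The error in \eqref{e:T} is $o_P(a_M)$, which proves
\eqref{e:lil}.

Condition \eqref{e:mom} gives $\varphi(x)=o((\log\log x)^{-1/\kappa})$, so
$\rho_n\log\log n\to0$. On the range $\log M\le m\le M/\log M$, the error in
\eqref{e:T} is therefore $o_P(1/a_M)$. Outside that range, $|W(m)|/\sqrt m$ and
$|T_m|$ are $O_P(\sqrt{\log\log\log M})$. This follows from \eqref{e:T} and
from \eqref{e:Blil} with $m_0=1$ and $m_0=M$. With probability tending to one,
all the maxima are thus attained in the middle range. This proves
\eqref{e:de2} and \eqref{e:de1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:adapt}]
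Assumption~\ref{a:M} holds with $M=\lfloor n^{2\beta/(2\beta+1)}\rfloor$. By
\eqref{e:lil}, with probability tending to one, $H\in\mathcal I_m$ for all
$m\le M$. On that event $\tilde m\ge M$, and $\mathcal I_{\tilde m}$ meets
$\mathcal I_M$. Hence $|\widehat H_{\tilde m}-H|\le3(\log\log n/M)^{1/2}$.
\end{proof}

\subsection{Proof of the result of Section \ref{s:cpa}}

\begin{proof}[Proof of Theorem~\ref{t:cp}]
(i) \emph{Step 1: the change point estimator.}
We show that
\begin{equation}\label{e:nhat}
\Delta^2|\hat n-n^\star|=O_P(1),\qquad \frac n{\min\{\hat n,n-\hat n\}}=O_P(1).
\end{equation}
Let $S_k=u_1+\cdots+u_k$ and $U(k)=S_k-kS_n/n$. Doob's inequality, applied to
the martingales $\sum_{t\le k}\mathcal P_{t-h}u_t$, and Lemma~\ref{l:dep}(a)
give
\begin{equation}\label{e:doob}
\E\max_{k\le K}S_k^2\le CK .
\end{equation}
We have $\mathcal C(k)=U(k)-\Delta h(k)$, where
$h(k)=\min\{k,n^\star\}(n-\max\{k,n^\star\})/n$. For some $c_\theta>0$ and all
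large $n$, $h(n^\star)-h(k)\ge c_\theta|k-n^\star|$. By passing to
subsequences, it is enough to consider two cases.

Suppose that $n\Delta^2\to\infty$. With probability tending to one,
$|\Delta|h(n^\star)>2\max_k|U(k)|$. Then $\mathcal C(\hat n)$ and
$\mathcal C(n^\star)$ both have the sign of $-\Delta$, so
\[
c_\theta|\Delta||\hat n-n^\star|\le|U(\hat n)-U(n^\star)| .
\]
By \eqref{e:doob}, this inequality and $K<|\hat n-n^\star|\le2K$ hold together
with probability at most $C/(K\Delta^2)$. Summing over $K=2^ix/\Delta^2$,
$i\ge0$, gives the bound $C/x$. This proves the first claim in \eqref{e:nhat},
and the second follows from it.

Suppose that $n\Delta^2$ is bounded. The first claim is then trivial. The
condition $\sum_t\|\mathcal P_0u_t\|_2<\infty$ implies Donsker's theorem for
$S_k$, see Hannan \cite{han}. Thus $n^{-1/2}U(n^\star)$ has a nondegenerate
normal limit, and $\sqrt n/|\mathcal C(n^\star)|=O_P(1)$. By \eqref{e:doob}, the
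maximum of $|\mathcal C(k)|$ over $\min\{k,n-k\}\le\delta n$ has $L^2$ norm at
most $C\sqrt{\delta n}$. Letting $\delta\to0$ proves the second claim.

\smallskip
\emph{Step 2: the residuals.}
For an interval $B$ of time points, put $\phi_B=|B|^{-1/2}\mathbf 1_B$, with
$\phi_\emptyset=0$. Let $B_0$ be the half-open interval between $\hat n$ and
$n^\star$. Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the span
of $\phi_{(0,\hat n]}$ and $\phi_{(\hat n,n]}$. Then
\[
R-u=-\Pi u\pm\Delta(\mathbf 1_{B_0}-\Pi\mathbf 1_{B_0})
=c_0\phi_{B_0}+c_1\phi_{(0,\hat n]}+c_2\phi_{(\hat n,n]} .
\]
By \eqref{e:nhat} and \eqref{e:doob}, the three coefficients are $O_P(1)$. Each
of the three intervals has one deterministic endpoint.

Fix a deterministic $t_0$. Let $\hat\phi_B(j)$ be the Fourier transform of
$\phi_B$, normalized like $w_j$. We claim that, uniformly,
\begin{equation}\label{e:cross}
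\sup_B\Bigl|\sum_{j\le m}\hat\phi_B(j)\bar w_j\Bigr|=O_P(m^{2/5}),
\end{equation}
where the supremum is over intervals with endpoint $t_0$. We treat
$B=(t_0,t_0+nx]$; intervals to the left of $t_0$ are handled identically. Here
\[
\hat\phi_B(j)=x^{-1/2}g_j(1-e^{-2\pi\ii jx}),
\]
where $g_j$ is deterministic, does not depend on $x$, and $|g_j|\le C/j$. In
particular $|\hat\phi_B(j)|\le C/\sqrt j$.

Put $F_m(x)=\sum_{j\le m}g_j(1-e^{-2\pi\ii jx})\bar w_j$. By \eqref{e:bessel},
$\|F_m(x)\|_2^2\le Cx$ and $\|F_m'(x)\|_2^2\le Cm$. The function $|F_m(x)|^2/x$
tends to zero as $x\downarrow0$, and its derivative is at most
$2|F_m(x)||F_m'(x)|/x$. Therefore
\[
\E\sup_{0<x\le1}\frac{|F_m(x)|^2}x
\le\int_0^1\frac{2\|F_m(x)\|_2\|F_m'(x)\|_2}x\,dx\le C\sqrt m .
\]
At $m=i^4$, the left side of \eqref{e:cross} thus has second moment at most
$Ci^2$. For $i^4<m\le(i+1)^4$, it exceeds its value at $i^4$ by at most
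$C\sum|w_j|/\sqrt j$, where the sum is over $i^4<j\le(i+1)^4$, $j\le M$. This
quantity also has second moment at most $Ci^2$. Since
$\sum_ii^2/i^{16/5}<\infty$, \eqref{e:cross} follows.

By \eqref{e:cross} and Parseval's identity, the partial sums of the periodograms
of $\{R_t\}$ and $\{u_t\}$ differ by $O_P(m^{2/5})$, uniformly. Hence
\eqref{e:main} holds for the periodogram of the residuals. The proofs of
Theorems~\ref{t:LW} and \ref{t:DE}(a) use the data only through the conclusion
of Theorem~\ref{t:main}, so (i) is proved.

\smallskip
(ii) The spectral density of $\{X_t\}$ is integrable, and it is
$O(|\lambda|^{1-2H})$ near zero. Hence $\E(X_1+\cdots+X_k)^2\le Ck^{2H}$. By
\eqref{e:RM} with $\alpha=2H$, the maximum of $\mathcal C(t)^2$ over
$\min\{t,n-t\}\le k$ has expectation at most $Ck^{2H}$. Put
$x=\min\{\hat n,n-\hat n\}/n$. Summing over dyadic values of $k$ gives
$|\mathcal C(\hat n)|=O_P(n^H)\,x^{H-1/10}$.

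The vector $X-R$ is a step function with one jump, of size at most
$2|\mathcal C(\hat n)|/(nx)$. Its Fourier transform at $\omega_j$, multiplied by
$\omega_j^{H-1/2}$, is therefore bounded by
\[
O_P(1)\,j^{H-1/2}x^{H-1/10}\min\{1,1/(jx)\}\le O_P(1)\,j^{-2/5},
\]
with a factor $O_P(1)$ that does not depend on $j$. By the Cauchy--Schwarz
inequality, passing from $\{X_t\}$ to $\{R_t\}$ changes the sum $S(m)$ in
\eqref{e:S} by $O_P(m^{3/5})$, uniformly. The bound $S(m)=O_P(m^{2/3})$ is
preserved, and the first inequality in Lemma~\ref{l:convex} proves (ii).
\end{proof}

\end{document}
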